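\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\DeclareMathOperator{\clip}{clip}
\title{Maximum principles, uniqueness and complexity\\ in water filling games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which interference channels guarantee that the water filling game has a unique Nash equilibrium, and which allow an equilibrium to be approximated efficiently. We consider any class of channels that contains the channels with common noise, weak common crosstalk and arbitrary fading gains. All games built from such a class have a unique equilibrium if and only if each of its channels satisfies the complete maximum principle of potential theory. Under the weaker domination principle, an $\epsilon$-equilibrium can be found in time polynomial in the input size and $1/\epsilon$. If a single channel of the class, with rational data and non-zero principal minors, violates that principle, the problem is PPAD-hard for some constant $\epsilon$. We then show that wireless networks of any size with distance-based cross gains and common noise satisfy the maximum principle, provided that the transmitters are twelve link lengths apart and the path loss exponent is at least one. No bound on the total interference or on the transmitter gains is needed. In three dimensions, one is the smallest exponent for which any fixed separation guarantees either principle.
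\end{abstract}

\noindent{\bf Key-words:} wireless networks, power control, water filling game, Nash equilibrium, inverse $M$-matrix, PPAD

\section{Introduction}

In the water filling game, also called the Gaussian interference game, several users distribute their power among frequency bands or fading states and treat each other's signals as noise. Since the work of Yu, Ginis and Cioffi \cite{YGC}, two of the main questions have been whether the Nash equilibrium is unique and how to find it. The standard answers are sufficient conditions on the ratios of cross gains to direct gains: diagonal dominance, a spectral radius below one, or positive definiteness \cite{LP,SFPP,SPB}. Fading can make these ratios arbitrarily large, however weak the crosstalk is. Altman, Avrachenkov and Garnaev \cite{AAG} formulated a model with common noise, a common crosstalk coefficient $g$ and user-dependent fading gains. For equal gains they found the equilibrium in closed form, for every $g<1$ and any number of users. They also observed that the power spent by a user is monotone in the Lagrange multipliers of the others, and derived a convergent algorithm from this. In the present work we show that monotonicity of this kind is exactly what separates the well behaved channels from the others.

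Namely, take any class of channels that includes the fading model of \cite{AAG} for all sufficiently small $g$. Every game built from the class has a unique equilibrium if and only if the gain matrix of each channel has an inverse with non-positive off-diagonal entries, and this inverse maps the noise to a non-negative vector. The first of these two conditions alone gives a fully polynomial approximation scheme. One rational channel with non-zero principal minors that violates it makes approximation PPAD-hard. The two conditions are the classical maximum principles of potential theory \cite{CD,DMS}. This connection lets us verify them for wireless networks with power-law path loss, common noise and well separated links, including arbitrarily large networks in which the total interference diverges.

Several ideas that we use come from elsewhere. Uniqueness proofs that compare the multipliers of two equilibria appear in routing games \cite{ORS} and in the multiple access water filling game \cite{LE}. Our monotonicity is a form of gross substitutability. For markets, Gul and Stacchetti \cite{GS} showed that gross substitutes form a maximal domain for existence of equilibria, and Chen, Paparas and Yannakakis \cite{CPY} showed that non-monotone utilities, combined with linear ones, lead to PPAD-hardness. Our negative results are in the same spirit, and our algorithm follows the idea of ascending auctions, see \cite{GHV}. PPAD-hardness for the related splittable routing games on networks was proved in \cite{KW}. We are not aware of an earlier classification of interference channels of the kind given here.

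In Section~\ref{s:single} we introduce the two principles for one channel. In Section~\ref{s:game} we formulate the game and state the classification, which is proved in Sections~\ref{s:unique}--\ref{s:hard}. Section~\ref{s:wireless} treats wireless networks, and Section~\ref{s:examples} gives examples.

\section{Single channel}
\label{s:single}

A {\it channel} shared by $\ell$ users is given by an $\ell\times\ell$ matrix $H=(h^{jk})\ge0$ with positive diagonal and a vector $\sigma>0$. Here $h^{jk}$ is the gain from transmitter $k$ to receiver $j$, and $\sigma^j$ is the noise at receiver $j$. Inequalities between vectors are componentwise. If the transmitted powers change by $q\in\mathbb R^\ell$, the received powers change by $Hq$. We consider two properties.
\begin{itemize}
\item[(D)] {\it Domination principle.} $H$ is invertible, and for every $q$: if $(Hq)^j\le0$ whenever $q^j>0$, then $Hq\le0$.
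\item[(M)] {\it Complete maximum principle.} $H$ is invertible, and for every $q$ and $c\ge0$: if $(Hq)^j\le c\sigma^j$ whenever $q^j>0$, then $Hq\le c\sigma$.
\end{itemize}
Thus (M) says that the largest increase of received power, measured in units of noise, occurs at a user who has increased its own power. Clearly (M) implies (D). The next lemma is classical \cite{CD,DMS}; we include its short proof.

\begin{Lemma}\label{l:signs}
Let $H$ be invertible. Then (D) holds if and only if the off-diagonal entries of $H^{-1}$ are non-positive. Property (M) holds if and only if in addition $H^{-1}\sigma\ge0$.
\end{Lemma}

{\it Proof.} Write $A=H^{-1}$. Assume (D), and let $Hq=te_j-e_k$ with $t>0$ and $j\ne k$. Then $q^j>0$, since otherwise (D) would give $Hq\le0$. Letting $t\to0$ we get $A^{jk}\le0$. Under (M), the same argument with $Hq=te_j+\sigma$ and $c=1$ gives $(A\sigma)^j\ge0$.

Conversely, suppose that the off-diagonal entries of $A$ are non-positive and that $cA\sigma\ge0$. Let $q$ satisfy the hypothesis in (M), and write $u=Hq-c\sigma=u_+-u_-$. If $u^j>0$, then $q^j\le0$ and
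$$
(Au_+)^j=q^j-c(A\sigma)^j+(Au_-)^j\le0 .
$$
If $u^j\le0$, then $(Au_+)^j\le0$ by the signs of $A$. Hence $u_+=H(Au_+)\le0$. This completes the proof.

\medskip
Both properties are preserved by positive scaling of the columns of $H$, and of the rows of $H$ together with $\sigma$. So we may use the normalized data
$$
M^{jk}=h^{jk}/h^{jj},\qquad N^j=\sigma^j/h^{jj}.
$$
From now on $A=M^{-1}$. If the users fill the channel up to water levels $\mu^j$, their powers $T$ satisfy
\begin{equation}\label{e:lcp}
T\ge0,\qquad w:=N+MT\ge\mu,\qquad T^j(w^j-\mu^j)=0\ \mbox{ for all } j.
\end{equation}
Equivalently, $T^j=[\mu^j-I^j]_+$, where $I^j=w^j-T^j$ is noise plus interference.

We recall from \cite{CPS} that $M$ has positive principal minors if and only if no $q\ne0$ satisfies $q^j(Mq)^j\le0$ for all $j$. In that case (\ref{e:lcp}) has a unique solution $T(\mu)$, which is Lipschitz in $\mu-N$. This applies under (D): for such a $q$, property (D) applied to $q$ and $-q$ would give $Mq=0$.

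\begin{Lemma}\label{l:compare}
Assume (M). If $t\ge1$, $\tilde\mu\le t\mu$ and $\tilde\mu^j=t\mu^j$ for some $j$, then $T^j(\tilde\mu)\ge tT^j(\mu)$.
\end{Lemma}

{\it Proof.} Mark the solution for $\tilde\mu$ by tildes and put $q=\tilde T-tT$. Then
$$
Mq=\tilde w-tw+(t-1)N .
$$
If $q^k>0$, then $\tilde w^k=\tilde\mu^k\le tw^k$. So (M) with $c=t-1$ gives $\tilde w\le tw$. We may assume that $T^j>0$. Then $\tilde w^j\ge t\mu^j=tw^j$, so the non-positive vector $\tilde w-tw$ vanishes at $j$. By Lemma~\ref{l:signs},
$q^j=(A(\tilde w-tw))^j+(t-1)(AN)^j\ge0$. This completes the proof.

\medskip
The channels of \cite{AAG} have
$$
h^{jj}=\alpha^j,\qquad h^{jk}=g\alpha^k\ \ (j\ne k),\qquad \sigma^1=\dots=\sigma^\ell,
$$
with $g\in(0,1)$ and arbitrary fading gains $\alpha^j>0$. We call them {\it common-crosstalk channels}. For $\ell=1$ we speak of a {\it private channel}. They satisfy (M) by Lemma~\ref{l:signs}, because
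$$
\bigl((1-g)\,\mathrm{Id}+g\mathbf 1\mathbf 1^{\top}\bigr)^{-1}=\frac1{1-g}\Bigl(\mathrm{Id}-\frac{g}{1+(\ell-1)g}\mathbf 1\mathbf 1^{\top}\Bigr).
$$

One special case will be used often. Divide the users into {\it speakers} $s$, with $\alpha^s=a^s/g$, and {\it listeners} $l$, with $\alpha^l=1/b^l$, and let the noise be $g$. We call this a {\it broadcast channel} with coefficients $a^s,b^l>0$. As $g\to0$,
\begin{equation}\label{e:broadcast}
M^{ls}=b^la^s,\qquad N=O(g),\qquad M^{jk}=O(g)\ \mbox{ for all other } j\ne k.
\end{equation}

\section{Water filling game}
\label{s:game}

There are $L$ users and $n$ channels. Channel $i$ has a weight $\pi_i>0$ and normalized data $M_i,N_i$, and is shared by a set $S_i$ of users. Every user belongs to some $S_i$. The usual model has $S_i=[1,L]$. A user outside $S_i$ can be thought of as one whose normalized noise on channel $i$ exceeds any water level it can reach.

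A strategy of user $j$ is a vector of powers $T^j_i\ge0$ on its channels with $\sum_i\pi_iT^j_i=\bar T^j$, where $\bar T^j>0$ is its budget. Its payoff is
$$
v^j(T)=\sum_i\pi_i\ln\Bigl(1+\frac{T^j_i}{N^j_i+\sum_{k\ne j}M^{jk}_iT^k_i}\Bigr).
$$
The payoff is strictly concave in $T^j$, with $\partial v^j/\partial T^j_i=\pi_i/w^j_i$. So a Nash equilibrium (NE) exists \cite{Rosen}. By the Kuhn--Tucker conditions, a strategy profile is a NE if and only if there are levels $\mu^j>0$, the same for all channels, such that (\ref{e:lcp}) holds on every channel. A profile is an {\it $\epsilon$-equilibrium} if no user can multiply its payoff by more than $1+\epsilon$ by changing its own strategy.

Let $\mathcal C$ be a class of channels. A {\it $\mathcal C$-game} is a game all of whose channels are copies of members of $\mathcal C$. The numbers of users and channels, the assignment of users to channels, the weights and the budgets are arbitrary.

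\begin{Theorem}\label{t:main}
Suppose that, for some $g_0\in(0,1)$, the class $\mathcal C$ contains all common-crosstalk channels with $g\le g_0$.
\begin{itemize}
\item[(a)] Every $\mathcal C$-game has a unique NE if and only if every channel in $\mathcal C$ satisfies (M).
\item[(b)] If every channel in $\mathcal C$ satisfies (D), then an $\epsilon$-equilibrium of a $\mathcal C$-game with rational data can be found in time polynomial in the input size and $1/\epsilon$.
\item[(c)] If some channel in $\mathcal C$ has rational data and non-zero principal minors and violates (D), then there is $\epsilon>0$ such that finding an $\epsilon$-equilibrium of a $\mathcal C$-game is PPAD-hard.
\end{itemize}
\end{Theorem}

The assumption on $\mathcal C$ is needed only for the negative statements. A particular game that violates (M) may still have a unique NE, for instance by \cite{SPB}.

\section{Uniqueness of the Nash equilibrium}
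\label{s:unique}

Let $P^j(\mu)=\sum_i\pi_iT^j_i(\mu)$ be the power that user $j$ spends at levels $\mu$. The algorithm of \cite[Section 5]{AAG} can be run in our setting: one user at a time changes its level so that $P^j(\mu)=\bar T^j$. We call it the {\it level algorithm}.

\begin{Theorem}\label{t:unique}
If every channel satisfies (M), the game has a unique NE. The level algorithm converges to its levels from any positive start, provided that every user updates infinitely often.
\end{Theorem}

{\it Proof.} The levels determine the powers. Suppose that two equilibria have levels $\mu\ne\tilde\mu$. After exchanging them if necessary, $t=\max_k\tilde\mu^k/\mu^k>1$. Let $j$ attain this maximum. Summing Lemma~\ref{l:compare} over the channels of $j$ gives $\bar T^j\ge t\bar T^j$, which is impossible.

As a function of $\mu^j$, the quantity $P^j$ is continuous and vanishes near zero. It is unbounded, since $T^k_i\le\mu^k$ bounds the interference. By Lemma~\ref{l:compare} it is strictly increasing where it is positive. So the updated level $R^j(\mu)>0$ is well defined. Lemma~\ref{l:compare} with $t=1$ shows that $R$ is non-decreasing, and with $\tilde\mu=t\mu$ it shows that $R(t\mu)<tR(\mu)$ for $t>1$. By the theorem of Yates \cite{Yates}, if a positive map with these two properties has a fixed point, its asynchronous iteration converges to that point. This completes the proof.

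\medskip
For the converse, we show that a violation of (M) lets one user's level rise by a larger factor than all others while its power falls. Broadcast channels can feed this rise back with almost no loss.

\begin{Theorem}\label{t:many}
Let a channel violate (M), and let $g_0>0$. There is a game with a continuum of Nash equilibria that consists of this channel (two copies if $H$ is singular) and of common-crosstalk channels with $g\le g_0$.
\end{Theorem}

{\it Proof.} If $Mq=0$ with $q\ne0$, take two copies of equal weight and any $T>0$. The powers $T+tq$ on one copy and $T-tq$ on the other form a NE for all small $t$, with the same budgets.

Let $M$ be invertible. We first find $T>0$, a user $j$ and a vector $\Delta>0$ such that, with $\mu=N+MT$ and $q=A(\mu^l\Delta^l)_l$,
\begin{equation}\label{e:bad}
q^j<0,\qquad \Delta^j>1\ge\Delta^l\quad (l\ne j).
\end{equation}
By Lemma~\ref{l:signs} there are two cases. If $(AN)^j<0$, take $\Delta=\mathbf1$. Then $q^j=(AN)^j+T^j<0$ for small $T^j$. If $A^{jk}>0$ with $k\ne j$, take $\Delta=\mathbf1-e_k/2$. Then $q^j=(AN)^j+T^j-A^{jk}\mu^k/2<0$ for large $T^k$. In both cases a small increase of $\Delta^j$ gives (\ref{e:bad}).

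Give this channel weight one. Choose $\theta\in(1,\Delta^j)$, and then $a<1$ with $a\Delta^j>\theta$ and $a\theta>1$. Add $m$ new users $h$, called helpers, and put $\mu^h=1$, $\Delta^h=\theta$. Add a broadcast channel of weight $p$ on which $j$ speaks and all helpers listen. For each helper, add a broadcast channel of weight $p^2$ on which it speaks and all the original users other than $j$ listen. On these channels use the coefficients $a^s=a/\mu^s$ and $b^l=\mu^l$.

Give every user $u$ the level $\mu^u(1+t\Delta^u)$, and define the powers on each channel by setting $w$ equal to these levels. The powers are affine in $t$. By (\ref{e:broadcast}), as $g\to0$ the powers of a speaker $s$ and a listener $l$ tend to
$$
\mu^s(1+t\Delta^s)\qquad\mbox{and}\qquad \mu^l\bigl(1-a+t(\Delta^l-a\Delta^s)\bigr).
$$
They are positive at $t=0$. The derivatives in $t$ of the total power spent by $j$, by a helper, and by an original user $l\ne j$ tend respectively to
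$$
q^j+p\mu^j\Delta^j,\qquad p(\theta-a\Delta^j)+p^2\theta,\qquad q^l+mp^2\mu^l(\Delta^l-a\theta).
$$
Choose $p$ small, then $m$ large, then $g\le g_0$ small. Then the derivative $d^u$ is negative for every user $u$.

Finally, give each $u$ a private channel with noise $\mu^u/2$ and weight $-d^u/(\mu^u\Delta^u)$. The total power of $u$ no longer depends on $t$, and we take it as the budget. For all small $t$ the powers are positive and satisfy (\ref{e:lcp}). This completes the proof of Theorem~\ref{t:many} and of Theorem~\ref{t:main}(a).

\section{A bidding algorithm}
\label{s:bid}

Theorem~\ref{t:unique} gives no rate of convergence. We now describe an algorithm whose number of steps does not deteriorate when the gain matrices approach singularity, as they do for $g\to1$. It needs only (D). Let
$$
w_{\min}=\min_{i,j}N^j_i,\qquad w_{\max}=\max_{i,j}\Bigl(N^j_i+\sum_kM^{jk}_i\bar T^k/\pi_i\Bigr).
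$$

Each user $j$ orders its channels cyclically. It keeps a {\it bid} $b^j_i$ for each of them and a {\it current} channel $c(j)$. At the start all its bids equal $\min_iN^j_i$, and $c(j)$ attains this minimum. To {\it advance} means to multiply the bid of the current channel by $1+\epsilon$ and to make the next channel current. So the current channel always has the lowest bid of the user, and its other bids are at most $1+\epsilon$ times as large.

Every pair $(j,i)$ with $i\ne c(j)$ is labelled {\it on} or {\it off}. At the start all are off. The bids and labels define the polytope
$$
\begin{array}{ll}
T^j_i\ge0,\quad w^j_i\ge b^j_i&\mbox{for all pairs},\\[2pt]
w^j_i=b^j_i&\mbox{for pairs that are on},\\[2pt]
T^j_i=0&\mbox{for pairs that are off},\\[2pt]
w^j_{c(j)}\le(1+\epsilon)b^j_{c(j)},\quad \sum_i\pi_iT^j_i\le\bar T^j\quad&\mbox{for all users}.
\end{array}
$$
At the start it contains $T=0$. In each step we find a point $T$ that maximizes $\sum_jT^j_{c(j)}$ over the polytope. If all budgets are exhausted, we stop. Otherwise we perform one of the following operations.
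\begin{itemize}
\item[(i)] If a pair is on and has $T^j_i=0$, label it off.
\item[(ii)] If $w^j_{c(j)}=(1+\epsilon)b^j_{c(j)}$ for some $j$, label this pair on and let $j$ advance. Then, as long as $w^j_{c(j)}>(1+\epsilon)b^j_{c(j)}$, label the current pair off and let $j$ advance again.
\end{itemize}

\begin{Theorem}\label{t:bid}
Let every channel satisfy (D) and let $0<\epsilon\le1$. The bidding algorithm stops at an $\epsilon$-equilibrium after $O\bigl(1+Ln\epsilon^{-1}\ln(w_{\max}/w_{\min})\bigr)$ steps.
\end{Theorem}

{\it Proof.} Suppose that user $k$ has not exhausted its budget and that neither operation applies. Consider channel $c(k)$, and let $F$ be the set of users whose pair with this channel is on. Define $q$ by $q^k=1$, $q=0$ outside $F\cup\{k\}$, and $(Mq)^j=0$ for $j\in F$. This is possible since principal minors are positive.

The vector $-q$ can be positive only on $F$, so (D) gives $Mq\ge0$. For $j\in F$, Lemma~\ref{l:signs} then gives $q^j=\sum_{l\ne j}A^{jl}(Mq)^l\le0$. Add a small positive multiple of $q$ to the powers on this channel. No $w^j_i$ decreases, the equalities are preserved, and only user $k$ spends more. The remaining constraints that could be violated are slack, because (i) and (ii) do not apply. The objective increases, which is a contradiction. So an operation is always available.

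Both operations keep $T$ in the polytope. Indeed, a pair passed over in (ii) has $w^j_i>(1+\epsilon)b^j_i$, so it was already off and its bid can be raised. Hence bids never exceed $w_{\max}$, and there are at most $Ln\ln(w_{\max}/w_{\min})/\ln(1+\epsilon)$ advances. Each operation (ii) contains an advance, and each operation (i) removes a label created by (ii). This bounds the number of steps.

At the end, fix a user $j$ and let $b$ be its lowest bid. Then $w^j_i\ge b$ on all its channels, and $w^j_i\le(1+\epsilon)b$ where $T^j_i>0$. Put $G=\sum_i\pi_iT^j_i/w^j_i$, so that $(1+\epsilon)G\ge\bar T^j/b$. By concavity, a deviation gains at most $\bar T^j/b-G\le\epsilon G$. Also $G\le v^j(T)$, because $x/(1+x)\le\ln(1+x)$. This completes the proof.

\medskip
We may take $1/\epsilon$ to be an integer. Each step is a linear program whose coefficients come from the input and the bids. The bids have length polynomial in the input size and $1/\epsilon$. This proves Theorem~\ref{t:main}(b).

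\section{Games without the domination principle}
\label{s:hard}

In this section we prove Theorem~\ref{t:main}(c). We take $g_0$ rational and write $\clip(y)=\min(1,[y]_+)$.

Among the principal submatrices of the given channel that violate (D), choose a minimal one. In each copy of the channel we silence every user $u$ outside this submatrix. To do so, give it a private channel of weight one and noise $N^u/4$, and the budget $N^u/4$. Its best reply then never uses the shared channel. So we may work with an invertible $M$ whose proper principal submatrices satisfy (D). Fix $j\ne k$ with $A^{jk}>0$. Note that $A^{jj}\neq0$, as it is a ratio of principal minors.

We first build three small networks, called {\it stages}. A stage has one {\it output} user, some other users called {\it probes}, and one or two channels of weight at most one. Each probe uses one of these channels, and for now its level is prescribed. The {\it stage equations} are (\ref{e:lcp}) on these channels together with the budget constraint of the output.

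Each of these users has a reference level, and we say that it carries the {\it signal} $x$ if its level is $1+x$ times the reference. To {\it feed} $x$ to a stage means to give the signal $x$ to certain designated probes and the signal $0$ to the others.

\begin{Lemma}\label{l:stages}
There are rational $\gamma>1$, $c>0$, $x_0>0$ and stages with rational data, made of the given channel and of common-crosstalk channels with $g=g_0$, such that, when $x$ is fed, every solution of the stage equations has the following output signal:
\begin{itemize}
\item[(i)] (amplifier) $\gamma x$, for $|x|\le x_0$;
\item[(ii)] (inverter) $-cx$, for $|x|\le x_0$;
\item[(iii)] (limiter, one for each rational $\tau>0$) $\ \tau+\tau\clip\Bigl(\dfrac{x/\tau-g_0}{2/g_0-g_0}\Bigr)$, for all $x>-1$.
\end{itemize}
\end{Lemma}

{\it Proof.} For (i) and (ii), take the given channel with weight one and with output $j$. Suppose that the power $t\ge0$ of user $j$ and the levels of the probes are given. The powers of the probes then solve a system (\ref{e:lcp}) whose matrix satisfies (D). So $w^j$ is a Lipschitz function $\psi$ of these data. Choose reference powers $T_*>0$ and reference levels $\mu_*=N+MT_*$. Near this point all users transmit, so $T=A(w-N)$ gives
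\begin{equation}\label{e:psi}
A^{jj}\psi=t+(AN)^j-\sum_{l\ne j}A^{jl}\mu^l .
\end{equation}

(i) Give $j$ the budget $T^j_*$. Then $t=T^j_*$ and the level of $j$ is $\psi$. If $A^{jj}>0$, take $T_*^k$ so large that $T^j_*+(AN)^j-A^{jk}\mu_*^k<0$, and designate all probes except $k$. If $A^{jj}<0$, take $T^j_*>-(AN)^j$ and designate all probes. In both cases (\ref{e:psi}) reads $\psi=c_0+c_1(1+x)$ with $c_0<0$ and $c_0+c_1=\mu_*^j>0$. Thus $\gamma=c_1/(c_0+c_1)>1$.

(ii) If $A^{jj}>0$, use the same budget and designate only $k$. Then $c=A^{jk}\mu^k_*/(A^{jj}\mu^j_*)$.

Let $A^{jj}<0$. Designate none of these probes, so that $\psi$ depends on $t$ only. Add a designated probe with reference level $\mu^j_*$. It shares with $j$ a channel of small weight $\pi$, with unit fading gains, crosstalk $g_0$ and noise $\mu_*^j/2$. The power $\phi(\mu^j,x)$ of user $j$ there is Lipschitz and at most $\mu^j$. Near the reference point it equals
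$$
\phi_*+\frac{\mu^j-\mu^j_*-g_0\mu^j_*x}{1-g_0^2},
$$
where $\phi_*>0$. Give $j$ the budget $T^j_*+\pi\phi_*$. For small $\pi$ we cannot have $t=0$, since then $\mu^j\le\psi(0)$ and $j$ spends at most $\pi\psi(0)$. So $\mu^j=\psi(t)$ and
$$
t=T^j_*+\pi\phi_*-\pi\phi(\psi(t),x).
$$
For small $\pi$ the right side has Lipschitz constant below one in $t$, so there is at most one solution. For small $x$ it is given by the linear formulas. With $\pi'=\pi/(1-g_0^2)$, the output signal is $\pi'g_0x/(A^{jj}+\pi')$. Its slope is negative when $\pi'<|A^{jj}|$.

(iii) The output has budget $2\tau$, a private channel, and a channel with crosstalk $g_0$ shared with one designated probe. All weights, fading gains, noises and reference levels equal one. Let $u$ be the output signal, which must be positive. The output spends $u$ on its private channel. On the shared channel it spends $u$ if $x\le g_0u$, nothing if $x\ge u/g_0$, and $(u-g_0x)/(1-g_0^2)$ in between. The total is strictly increasing in $u$. Setting it equal to $2\tau$ gives $u=\tau$ for $x\le g_0\tau$, $u=2\tau$ for $x\ge2\tau/g_0$, and linear interpolation in between. This completes the proof.

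\medskip
Next we need to impose a level on a probe without disturbing the users from which that level is taken. Let at most two {\it source} users $s$ be given, with numbers $a^s>0$ and $b>0$. Let $1/p$ be an integer. A {\it follower} has $p^{-3}$ new helpers, each with budget $pb/2$, and the following broadcast channels:
\begin{itemize}
\item one channel of weight $p$, on which the sources speak with coefficients $a^s$ and all helpers listen with coefficient one;
\item for each helper, one channel of weight $p^2$, on which it speaks and the probe listens, both with coefficient one.
\end{itemize}
The probe gets the budget $b/(2p)$.

Our game will be assembled from a fixed finite list of stages and followers. Every probe has one follower, and every output is a source of a bounded number of followers. We choose $p$ small, then the crosstalk $g$ of the broadcast channels small, and then $\epsilon$ small. We write $o(1)$ for a quantity that can be made arbitrarily small in this way, uniformly over these games and their $\epsilon$-equilibria.

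In an $\epsilon$-equilibrium, let $\mu^u$ be the water level of the exact best reply of user $u$. Once $p$ and $g$ are fixed, the data of a user and of its neighbours come from a finite list. So the payoffs are uniformly bounded and uniformly strongly concave, and each strategy is close to the best reply:
\begin{equation}\label{e:approx}
T^u_i=[\mu^u-I^u_i]_++o(1),\qquad \sum_i\pi_i[\mu^u-I^u_i]_+=\bar T^u .
\end{equation}

\begin{Lemma}\label{l:follower}
Suppose that the levels of the sources are bounded independently of $p$, $g$ and $\epsilon$. Then each source spends $o(1)$ on the follower, and the level of the probe is $b+\sum_sa^s\mu^s+o(1)$.
\end{Lemma}

{\it Proof.} Put $z=\sum_sa^s\mu^s$. All powers are bounded independently of $g$. So, by (\ref{e:broadcast}) and (\ref{e:approx}), the power of a speaker equals its level up to $o(1)$. In particular, a source spends $p(\mu^s+o(1))$, whatever the level of the other source. The budget equation of a helper $h$, divided by $p$, is
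$$
[\mu^h-z+o(1)]_++O(p\mu^h)=b/2 .
$$
So $\mu^h$ is bounded and equals $z+b/2+o(1)$. Let $\mu$ be the level of the probe. Its best reply spends at most $\mu$ in its stage. Its budget equation, multiplied by $p$, is therefore
$$
p^3\sum_h[\mu-\mu^h+o(1)]_++O(p\mu)=b/2 .
$$
Hence $\mu=z+b+o(1)$. This completes the proof.

\medskip
We reduce from {\sc Pure-Circuit}, which is PPAD-complete \cite{DFHM}. An instance is a set of nodes, each of which is the output of exactly one gate. Cycles are allowed. One has to give each node a value in $\{0,1,\bot\}$ so that all gates are satisfied.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.
\end{itemize}
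By copying values through trees of PURIFY gates, we may assume that each node is an input of a bounded number of gates.

\medskip
{\it Proof of Theorem~\ref{t:main}(c).} Represent each node by the output of a limiter, and write its signal as $\tau(1+y)$. We shall enforce, up to an error of $1/10$, the relations
$$
y=\clip(3-5y_1-5y_2)
$$
for the output of a NOR gate with inputs $y_1,y_2$, and
$$
y=\clip(4y_1-1),\qquad y'=\clip(4y_1-2)
$$
for the outputs of a PURIFY gate with input $y_1$. Read $y\le1/10$ as $0$, $y\ge9/10$ as $1$, and other values as $\bot$. Then every gate is satisfied.

Each relation has the form $y=\clip(\lambda_0+\lambda_1\sum_ry_r)$ with $\lambda_1\ne0$. Let $x_r=\tau(1+y_r)$ be the input signals. By Lemma~\ref{l:stages}(iii), we have to feed to the limiter the signal $K(\sum_rx_r+K'\tau)$, where $K=(2/g_0-g_0)\lambda_1$ and $K'$ do not depend on $\tau$.

Fix a rational $\rho\in(1/\gamma,1)$. Place before the limiter a chain of $m\ge1$ amplifiers, together with one inverter if $K<0$. Feed $\kappa(\sum_rx_r+K'\tau)$ to the first stage. Feed to each later stage, including the limiter, $\rho$ times the preceding output signal. Since $\rho\gamma>1$, we can choose $m$ and a rational $\kappa\in(0,1/4]$ so that the total gain is $K$. For $x_r\in[0,2\tau]$ all signals in the chain are $O(\tau)$. Fix $\tau$ so that they are at most $x_0/2$ in absolute value and so that $|K'|\tau<1$, for all three relations.

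Every level now required of a probe is an affine function of at most two output levels. Its coefficients are positive, and so is its constant term, because $\rho<1$ and $1-2\kappa+\kappa K'\tau>0$. So we can attach the corresponding follower to each probe. This defines a $\mathcal C$-game with a bounded number of users and channels per node.

Consider an $\epsilon$-equilibrium. The private channel of a limiter bounds its output signal $u$ by $2\tau$. The budget equation gives $2\tau\le2[u]_++o(1)$. So all input signals $x_r$ lie in $[\tau-o(1),2\tau]$.

Now go along one chain by induction. By Lemma~\ref{l:follower}, the probes of the current stage have their required levels up to $o(1)$. So their powers in the stage are bounded, and hence so is the level of the output. The output therefore spends $o(1)$ on followers, and the silenced users transmit $o(1)$ in the stage. By (\ref{e:approx}), the stage equations hold up to $o(1)$ with bounded variables. Any limit of such approximate solutions is an exact solution. By compactness, the output signal is that of Lemma~\ref{l:stages} up to $o(1)$.

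The chains have bounded length and $\tau$ is fixed, so every relation holds up to $o(1)$. Hence there are rational $p$, $g\le g_0$ and $\epsilon$, independent of the circuit, for which the error is below $1/10$. The game and the levels $\mu^u$ can be computed in polynomial time. This completes the proof of Theorem~\ref{t:main}.

\section{Wireless networks with path loss}
\label{s:wireless}

Let link $j$ have its transmitter at $a^j\in\mathbb R^3$ and its receiver at $b^j\in\mathbb R^3$, and let $d^j=|b^j-a^j|>0$. Planar networks are a special case. We call the links {\it $C$-separated} if
$$
|a^j-a^k|\ge C\max(d^j,d^k)\qquad(j\ne k).
$$
A {\it path loss channel} with exponent $\beta$ has the same noise at all receivers and gains
$$
h^{jk}=\alpha^k|b^j-a^k|^{-\beta}\ \ (j\ne k),\qquad h^{jj}\ge\alpha^j|b^j-a^j|^{-\beta},
$$
where the transmitter gains $\alpha^k>0$ are arbitrary.

\begin{Theorem}\label{t:wireless}
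A path loss channel with $\beta\ge1$ and $12$-separated links satisfies (M), for any number of links. Hence every game made of such channels has a unique NE, and Theorems~\ref{t:unique} and~\ref{t:bid} apply to it. The positions, gains, noise and exponent may differ from channel to channel.
\end{Theorem}

{\it Proof.} By scaling, let $\alpha^k=1$ and $\sigma=\mathbf1$. First let $\beta=1$ and $h^{jj}=1/d^j$. Given $q$, consider the Newtonian potential
$$
u(x)=\sum_k\frac{q^k}{|x-a^k|},
$$
so that $(Hq)^j=u(b^j)$. Let $J=\{j:q^j>0\}$. Let $\Omega$ be the complement of the open balls of radius $4d^j$ around $a^j$, $j\in J$, and put $m=\sup_\Omega u$. Since $u$ vanishes at infinity, $m\ge0$. We claim that
\begin{equation}\label{e:claim}
m=0\qquad\mbox{or}\qquad u(b^j)>m\ \mbox{ for some } j\in J .
\end{equation}

Let $m>0$. The function $u$ is subharmonic away from the points $a^j$, $j\in J$. So $m$ is attained at a point $x_*$ on the boundary of one of the removed balls, say that of $j$. Translate and rescale so that $a^j=0$ and $d^j=1$. By separation, the ball $|x|\le8$ contains no other transmitter and its boundary lies in $\Omega$. Therefore
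$$
f(x)=m-u(x)+q^j\Bigl(\frac1{|x|}-\frac18\Bigr)
$$
is harmonic and non-negative in this ball, and $f(x_*)=q^j/8$. Harnack's inequality in $\mathbb R^3$ states that, with $s=|x|/8$,
$$
\frac{1-s}{(1+s)^2}f(0)\le f(x)\le\frac{1+s}{(1-s)^2}f(0).
$$
We use it with $s=1/2$ at $x_*$ and with $s=1/8$ at $b^j$, and obtain
$$
m-u(b^j)+\frac78q^j=f(b^j)\le\frac{72}{49}\cdot\frac92\cdot\frac{q^j}8=\frac{81}{98}q^j<\frac78q^j .
$$
This proves (\ref{e:claim}).

If $c\ge0$ and $u(b^j)\le c$ for all $j\in J$, then $m\le c$ by (\ref{e:claim}). The other receivers lie in $\Omega$, so $Hq\le c\mathbf1$. If $Hq=0$, then (\ref{e:claim}) for $q$ and $-q$ shows that $u$ vanishes outside the balls of radius $4d^k$ around the transmitters. Gauss's law on the sphere of radius $6d^k$ around $a^k$ gives $q^k=0$. Thus $H$ is invertible and (M) holds.

For $\beta>1$ we use the following theorem \cite{Chen} (see also \cite{DMS}): if a non-negative invertible matrix has an inverse with non-positive off-diagonal entries, then so does its entrywise power of any order $\beta\ge1$. By Lemma~\ref{l:signs} and the identity
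$$
\begin{pmatrix}H&\mathbf1\\0&1\end{pmatrix}^{-1}=\begin{pmatrix}H^{-1}&-H^{-1}\mathbf1\\0&1\end{pmatrix},
$$
property (M) says exactly that the bordered matrix is of this kind. Its entrywise power is the bordered matrix for the exponent $\beta$. So (M) holds for all $\beta\ge1$.

Finally, add a non-negative diagonal matrix $E$ to $H$. The principal minors stay positive. If $((H+E)q)^j\le c$ on $J$, then $Hq\le c\mathbf1$ by (M), and $(Eq)^j\le0$ outside $J$. So (M) is preserved. This completes the proof.

\begin{Proposition}\label{p:sharp}
For every $\beta\in(0,1)$ and every $C$ there is a path loss channel in $\mathbb R^3$ with $C$-separated links that violates (D).
\end{Proposition}

{\it Proof.} We may assume $C\ge12$. The average of $|x-y|^{-\beta}$ over $y$ on the unit sphere equals $1$ at $x=0$. For $|x|=1$ it equals
$$
U=\int_0^2r^{-\beta}\,\frac r2\,dr=\frac{2^{1-\beta}}{2-\beta}<1 .
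$$
Place transmitters on the sphere at a maximal set of points with mutual distances at least $s$. Let $q^k=O(s^2)$ be the normalized area of the Voronoi cell of $a^k$. Add a transmitter at the centre with $q=0$, and one at a large distance $R$ with $q=-cR^\beta$, where $U<c<1$. Let all links have length $s/C$, and let $h^{jk}=|b^j-a^k|^{-\beta}$ for all $j,k$.

The transmitters on the sphere within distance $r$ of a receiver contribute $O(r^{2-\beta}+s^{2-\beta})$ to $Hq$ there, and the other transmitters on the sphere give a Riemann sum. So, as $s\to0$ and $R\to\infty$, the value $(Hq)^j$ tends to $U-c<0$ uniformly over the links on the sphere, and to $1-c>0$ for the central link. This contradicts (D) and completes the proof.

\section{Examples}
\label{s:examples}

{\it Two users.} Take unit direct gains, cross gains $g>0$ and noises $\sigma^1<\sigma^2$. By Lemma~\ref{l:signs}, property (M) holds for $g\le\sigma^1/\sigma^2$. Only (D) holds for $\sigma^1/\sigma^2<g<1$, and neither holds for $g\ge1$. So all regimes of Theorem~\ref{t:main} already occur among two-user channels.

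{\it Three users.} Take common noise and
$$
H=\begin{pmatrix}1&g&h\\g&1&g\\h&g&1\end{pmatrix},\qquad 0<g<\tfrac12,\quad 0\le h\le g .
$$
All principal minors are positive, and $H^{-1}\mathbf1$ is a positive multiple of $(1-g,\,1+h-2g,\,1-g)$. Up to the factor $1/\det H$, the off-diagonal entries of $H^{-1}$ are $-g(1-h)$ and $g^2-h$. So (M) holds if $h\ge g^2$, and (D) fails if $h<g^2$. In the latter case, games made of this channel and of weak common-crosstalk channels can have a continuum of equilibria, and for rational $g,h$ they are PPAD-hard. This holds however small $g$ is. Thus {\it removing} interference between the two outer users can destroy both uniqueness and tractability.

{\it Many users.} Place $L$ links of unit length on a cubic grid with spacing $12$, and take free space gains $h^{jk}=|b^j-a^k|^{-2}$. The normalized cross gains at every receiver sum to order $L^{1/3}$. So the spectral radius of the cross gain matrix, which the condition of \cite{SPB} requires to be below one, tends to infinity. By Theorem~\ref{t:wireless} the NE is unique for every $L$, and it remains unique under arbitrary transmitter gains on each channel.

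\section{Conclusion}

We have classified the classes of interference channels that contain the weak common-crosstalk channels with arbitrary fading. Uniqueness of the equilibrium in all their games is equivalent to the complete maximum principle. For rational channels with non-zero principal minors, the domination principle separates a fully polynomial approximation scheme from PPAD-hardness. Path loss channels with common noise, exponent at least one and $12$-separated links satisfy both principles at any network size.

Our negative results use additional users and unequal channel weights. We have not settled the complexity of exact equilibria under (M), or the case of vanishing principal minors in Theorem~\ref{t:main}(c). Our convergence results concern the level and bidding algorithms, and not the usual best reply iteration.

\end{document}
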